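# The noise threshold of the simplex relaxation for matching uncentered graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplex relaxation of Araya and Tyagi matches two graphs by minimizing $\|AX-XB\|_F^2$ over nonnegative matrices of unit sum and rounding the minimizer. It has no penalty term, because the sign constraints are meant to regularize the problem. We show that they cannot replace a penalty when the edge weights have a nonzero mean.

Consider the correlated Gaussian Wigner model with noise level $\sigma\le1$, and give the weights a mean of $\mu$ standard deviations. For every fixed $\mu>0$, and also for $\mu$ tending slowly to zero or infinity, the rounded relaxation matches only $o(n)$ vertices correctly once $\sigma\ge n^{-1/2+\varepsilon}$. This holds for greedy rounding, linear assignment and row-wise maximization. The exponent is sharp: if $\mu$ is at least a power of $\log n$, so that all weights are positive, recovery is exact for $0<\sigma\le n^{-1/2-\varepsilon}$. On the same inputs, a ridge penalty restores exact recovery up to inverse polylogarithmic noise.

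## 1 Introduction

In the Graph Matching problem, we observe the weighted adjacency matrices $A,B\in\mathbb R^{n\times n}$ of two graphs and look for the relabeling of vertices under which they agree best. This means minimizing
$$E(X):=\|AX-XB\|_F^2$$
over permutation matrices, which is NP-hard. Araya and Tyagi [2] proposed to compute
$$\widehat X:=\arg\min\{E(X):\ X_{ij}\ge0,\ \mathbf 1^TX\mathbf 1=1\}\tag{1.1}$$
by mirror descent, and then to round $\widehat X$ greedily. For centered Gaussian weights without noise, they proved that (1.1) identifies the hidden permutation with high probability. They left noisy guarantees open.

**Positivity as a regularizer.** The GRAMPA algorithm [6] drops the sign constraints in (1.1) and adds a ridge penalty. One motivation given in [2] for the simplex is that the constraints should make this penalty unnecessary. Most of the real-data experiments in [2] use uncentered inputs. In one of them, standardizing the inputs improves the simplex methods, and the explanation is left open [2, Section 4.3]. We ask how much noise (1.1) tolerates without centering.

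**The role of the Perron vectors.** The uniqueness proof in [2] rests on the fact that a centered Gaussian matrix is unlikely to have a positive eigenvector. A connected graph with nonnegative weights always has one. If $u_1,v_1$ are these eigenvectors for $A,B$, then $u_1v_1^T$ is a positive matrix on which $E$ is small. The minimizer puts nearly all of its mass there, which leaves a large slack in the constraints.

The following heuristic describes the consequence for fixed $\mu$. The rest of the minimizer concentrates on pairs of eigenvectors of $A$ and $B$ whose eigenvalues differ by at most $\eta\approx(\sigma/n)^{4/3}$, far below the level spacing. We call such pairs *resonances*. There are about $n^2\eta$ of them, each with squared overlap about $1/(n\sigma^2)$. Their total squared overlap is $(n\sigma^2)^{-1/3}$, which vanishes when $\sigma\gg n^{-1/2}$.

**Contributions.**

- We prove that the rounded relaxation recovers a vanishing fraction of the vertices when $\sigma\ge n^{-1/2+\varepsilon}\max\{1,\mu^{-2}\}$ (Theorem 1). Even a mean of $n^{-1/10}$ standard deviations causes failure at polynomially small noise. The proof allows the constraints to be active, in which case $\widehat X$ has no closed form.
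- We prove exact recovery for $0<\sigma\le n^{-1/2-\varepsilon}$ when $\mu$ is at least polylogarithmic (Theorem 2). In that range, the recovery threshold is $n^{-1/2+o(1)}$.
- We show that a ridge penalty raises the tolerated noise to $1/\mathrm{polylog}(n)$ under linear assignment, with the same inputs and constraints (Theorem 3).

### 1.1 Related work

**Convex relaxations.** For centered Gaussian inputs, GRAMPA is exact when $\sigma\le c/\log n$ [6]. The strongest guarantees we know for unpenalized nonnegative relaxations are those of Massoulié, Varma, Vassaux and Waldspurger [11]. For $\sigma\le n^{-1/2}/\mathrm{polylog}(n)$, they show that the Birkhoff minimizer is close to the truth, and that the simplex minimizer puts almost all its mass on the true pairs.

On the negative side, Lyzinski et al. [9] show that the Birkhoff minimizer differs from the truth in a Bernoulli model. Varma, Waldspurger and Massoulié [13] show that it is far from the truth for $\sigma\ge n^{-1/2+\varepsilon}$. As [11, 13] point out, this does not imply that rounding fails. Our threshold has the same exponent, but it concerns the rounded output. The recovery threshold $n^{-7/6}$ is known for the simpler method of aligning leading eigenvectors [7].

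**Centering.** Lyzinski and Sussman [10] use centering to match graphs whose mean matrices differ. Here the two means are the same constant matrix. They do not change $E$ on permutations, or on any doubly stochastic matrix.

**Spectral tools.** The eigenbasis expansion and the use of rotation invariance follow [6]. Recovery through positive semidefiniteness is an idea of [2], and Lemma 3 adapts the delocalization argument of [5]. Kolupaiev [8] proves asymptotic independence of the local eigenvalue statistics of strongly correlated matrices. We need resonance counts at polynomially smaller scales, and derive them directly.

### 1.2 Notation

Let $J=\mathbf 1\mathbf 1^T$, $\xi=\mathbf 1/\sqrt n$ and $L=\log n$. We write $f\prec g$ if $f\le L^Cg$ for large $n$, where $C$ is an absolute constant. The notation $O(\cdot)$ hides no logarithms, and w.h.p. means with probability $1-o(1)$. The nuclear norm is $\|\cdot\|_*$. We also use
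$$|||Y|||:=\|Y\|_F+\sum_i|Y_{ii}|\le2\|Y\|_*.$$

## 2 Algorithms and model

### 2.1 Rounding procedures and a necessary condition

We consider three roundings of a matrix $X$, with ties broken arbitrarily.

- *Greedy rounding* selects the largest entry, deletes its row and column, and repeats.
- *Linear assignment* maximizes $\sum_iX_{i\pi(i)}$ over permutations.
- *Row-wise maximization* takes $\pi(i)\in\arg\max_jX_{ij}$.

Let $\mathcal C_k$ be the set of $k\times k$ matrices $N$ for which the identity is an optimal linear assignment, or for which
$$N_{ij}\le\max\{N_{ii},N_{jj}\}\quad\text{for all }i\ne j.\tag{2.1}$$
This set is closed. It is invariant under positive scaling and under adding a constant to all entries.

**Lemma 1.** *(i) If one of the three roundings of $X$ fixes each vertex of a $k$-tuple $I$, then $X[I,I]\in\mathcal C_k$.*

*(ii) If $X_{ii}+X_{jj}>2X_{ij}$ for all $i\ne j$, then greedy rounding and linear assignment return the identity.*

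*Proof.* (i) When the greedy procedure selects the first of $(i,i)$ and $(j,j)$, the entry $(i,j)$ is still available. This gives (2.1), which is immediate for row-wise maximization. An optimal assignment cannot be improved by permuting its fixed points.

(ii) The strict form of (2.1) forces every greedy choice onto the diagonal [2, Lemma 2]. For linear assignment, sum the hypothesis along a permutation. ∎

### 2.2 A correlated Gaussian model with nonzero mean

Let $W,Z$ be independent $\mathrm{GOE}(n)$ matrices, with variances $1/n$ off the diagonal and $2/n$ on it. Set
$$A=\frac{\mu}{\sqrt n}J+W=\theta\,\xi\xi^T+W,\qquad B=A+\sigma Z,\qquad\theta:=\mu\sqrt n.$$
Problem (1.1) is equivariant under relabeling $B$, so we have taken the hidden permutation to be the identity. The *overlap* of an output $\pi$ is then the fraction of $i$ with $\pi(i)=i$.

The case $\mu=0$ is the model of [2]. A fixed $\mu=\sqrt{p/(1-p)}$ is the Gaussian analogue of an uncentered $G(n,p)$ graph. Throughout, we assume
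$$n^{-1/10}\le\mu\le n^{1/10},\qquad0<\sigma\le1,$$
so that $n^{0.4}\le\theta\le n^{0.6}$. If $\mu\ge3\sqrt L$, all weights are positive w.h.p.

### 2.3 The relaxation in spectral coordinates

Let $(\lambda_a,u_a)$ and $(\nu_b,v_b)$ be the eigenpairs of $A$ and $B$, in decreasing order of eigenvalue. Choose signs so that $\alpha_a=\langle u_a,\mathbf 1\rangle$ and $\beta_b=\langle v_b,\mathbf 1\rangle$ are positive. Put
$$\delta_{ab}=\lambda_a-\nu_b,\qquad c_{ab}=\alpha_a\beta_b,\qquad o_{ab}=\langle u_a,v_b\rangle.$$
For $X=\sum x_{ab}u_av_b^T$, we have $\operatorname{Tr}X=\sum o_{ab}x_{ab}$ and
$$F(X):=\langle J,X\rangle-\tfrac12E(X)=\sum_{a,b}\Big(c_{ab}x_{ab}-\tfrac12\delta_{ab}^2x_{ab}^2\Big).$$
A primed sum $\sum'$ will omit the pair $(1,1)$.

Almost surely no $\delta_{ab}$ vanishes, since $B$ has a density given $A$. Thus $\widehat X$ is unique. On the ray through a point $X$ of the simplex, $F$ has maximum $1/(2E(X))$. The maximizer $\bar X$ of $F$ over nonnegative matrices is therefore a positive multiple of $\widehat X$, with the same roundings.

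The model is invariant under rotations that fix $\xi$. We may therefore write $(A,B)=(RA^\circ R^T,RB^\circ R^T)$, where $(A^\circ,B^\circ)$ has the same law and $R$ is an independent uniform rotation fixing $\xi$. The numbers $\lambda_a,\nu_b,\alpha_a,\beta_b,o_{ab}$ do not depend on $R$.

Call a matrix *covariant* if it equals $RY^\circ R^T$ with $Y^\circ$ determined by $(A^\circ,B^\circ)$, and define covariant spaces of matrices likewise. The optimizer $\bar X$ need not be covariant, because rotations do not preserve positivity.

## 3 Theoretical results

Section 3.1 proves the lower bound, Section 3.2 shows that its exponent is sharp, and Section 3.3 treats the penalized problem. The proofs of the random matrix estimates are in the appendices.

### 3.1 Failure of rounding above $n^{-1/2}$

**Theorem 1.** *Fix $\varepsilon>0$, and suppose that*
$$n^{-1/10}\le\mu\le n^{1/10},\qquad n^{-1/2+\varepsilon}\max\{1,\mu^{-2}\}\le\sigma\le1.$$
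*Then greedy rounding, linear assignment and row-wise maximization of $\widehat X$ all have overlap tending to zero in probability.*

We first state the estimates used in the proof. Call an index $a\ge2$ *heavy* if $\alpha_a\ge1/(\theta L)$, and define heavy indices $b\ge2$ using $\beta_b$. Set
$$r=\min\{1/n,\ \sigma/\sqrt n\},\qquad\bar\delta=\frac\sigma{\sqrt n}+\frac{\sigma^2}\theta.$$

**Lemma 2.** *The following hold w.h.p.*

*(i) The eigenvalues $\lambda_1,\nu_1$ are within $5$ of $\theta$, and all others lie in $[-5,5]$. Each matrix has at most $L$ eigenvalues in any interval of length $1/n$.*

*(ii) We have $\|u_1-\xi\|+\|v_1-\xi\|=O(1/\theta)$, $\|u_1-v_1\|=O(\sigma/\theta)$, and $\sigma/\sqrt n\prec|\delta_{11}|\prec\bar\delta$.*

*(iii) We have $\alpha_a,\beta_b\prec1/\theta$ for all $a,b\ge2$. All but $o(n)$ indices are heavy.*

**Lemma 3.** *There are numbers $\omega_a$, determined by $A$, such that w.h.p. $o_{ab}^2\le\omega_a$ for all $a\ge2$ and all $b$, and $\sum_{a\ge2}\omega_a\prec\sigma^{-2}$.*

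The next two lemmas count resonances from above and below.

**Lemma 4.** *Let $\eta>0$, the weights $w_a\ge0$ and the set $\mathcal A\subseteq[n]$ be determined by $A$. Then w.h.p.*
$$\sum_{a,b}\frac{w_a}{\delta_{ab}^2+\eta^2}\prec\frac{\sum_aw_a}{r\eta},\qquad\sum_{|\delta_{ab}|\le\eta}w_a\prec\frac\eta r\sum_aw_a,\qquad\sum_{a\in\mathcal A}\sum_b\delta_{ab}^{-2}\prec\frac{|\mathcal A|^2}{r^2}.$$

**Lemma 5.** *Fix $\varepsilon,\rho>0$. Suppose that $\sigma\ge n^{-1/2+\varepsilon}$ or $\sigma\le n^{-1/2-\varepsilon}$, and let $\eta$ be deterministic with $n^{-1+2\rho}\le\eta/r\le n^{-\rho}$. Then w.h.p. at least $n^{1-\rho}\eta/r$ heavy indices $b$ satisfy $|\delta_{ab}|\le\eta$ for some heavy $a$.*

To pass from spectral coordinates to matrix entries, we use the following.

**Lemma 6.** *(i) If $Y$ is covariant, then w.h.p.*
$$\max_{i,j}\big|nY_{ij}-\mathbb 1_{i=j}\operatorname{Tr}Y\big|\prec\|Y\|_F,\qquad\text{and hence}\qquad\max_{i,j}|Y_{ij}|\prec\|Y\|_*/n.$$

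*(ii) Let $\sigma\ge n^{-1/2}$, and let $0<\eta\le n^{-1-c}\sigma^2$ be deterministic, with $c>0$ fixed. Then w.h.p., simultaneously for all $Y$ with $u_1^TYv_1=0$,*
$$|||Y|||^2=O\big(\|Y\|_F^2+E(Y)/\eta^2\big).$$

Applying part (i) to $u_1v_1^T-\xi\xi^T$ gives, uniformly in $i,j$,
$$(u_1v_1^T)_{ij}=(1+o(1))/n.\tag{3.1}$$

Since we cannot compute $\bar X$, we prove that rounding fails throughout a neighborhood of a subspace.

**Proposition 1.** *Let $\epsilon_n\to0$. Let $\mathcal V$ be a covariant space of matrices and $P$ a covariant orthogonal projector. Suppose that w.h.p. $\dim\mathcal V\le n/L^2$ and every $Y\in\mathcal V$ satisfies*
$$PY=Y,\qquad\|YP\|_F+|\operatorname{Tr}Y|+\|Y\xi\|+\|Y^T\xi\|\le\epsilon_n\|Y\|_F.\tag{3.2}$$
*Then w.h.p. the three roundings have overlap $o(1)$, simultaneously for all matrices*
$$X=cJ+Y+\Delta,\qquad c\in\mathbb R,\quad Y\in\mathcal V\setminus\{0\},\quad|||\Delta|||\le\epsilon_n\|Y\|_F.$$

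*Proof.* Condition on $(A^\circ,B^\circ)$ and normalize $\|Y\|_F=1$. Fix an integer $k\ge2$ and $\tau>0$. Define
$$\phi(N)=\big(1-\operatorname{dist}(N,\mathcal C_k)/\tau\big)_+,$$
using the entrywise $\ell_1$ distance. Let $\Phi(X)$ be the average of $\phi(nX[I,I])$ over all $k$-tuples $I$ of distinct vertices. Then $\Phi(X+cJ)=\Phi(X)$ and
$$|\Phi(X)-\Phi(X')|\le(2k^2/\tau)\,|||X-X'|||.\tag{3.3}$$
By Lemma 1(i), a rounding with overlap $q$ forces $\Phi(X)\ge q^k-o(1)$.

**Bounding $\mathbb E\Phi$ for one matrix.** Fix $Y^\circ$, and let $Y=RY^\circ R^T$ and $P=RP^\circ R^T$. Let $\Gamma$ have $k$ independent standard Gaussian columns in $\xi^\perp$. The projections of $e_1,\dots,e_k$ onto $\xi^\perp$ have Gram matrix $\mathrm{Id}_k-J_k/n$. Hence
$$\sqrt n\,R^T[e_1,\dots,e_k]\overset d=\xi\mathbf 1^T+\Gamma T,\qquad T=(\Gamma^T\Gamma/n)^{-1/2}(\mathrm{Id}_k-J_k/n)^{1/2},\tag{3.4}$$
and $T\to\mathrm{Id}_k$ in probability. Add independent Gaussian multiples of $\xi$ to the columns of $\Gamma$ to obtain standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^n$.

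For deterministic $M$, we have $\mathbb E(g_i^TMg_j)^2\le2\|M\|_F^2+(\operatorname{Tr}M)^2$. Also, $\operatorname{Tr}(YP)=\operatorname{Tr}Y$. By (3.2), the contribution of $Y^\circ P^\circ$ and all terms involving $\xi$ therefore vanish in probability. Uniformly in $Y^\circ$, we obtain
$$\mathbb E\Phi(Y)=\mathbb E\phi(N)+o(1),\qquad N_{ij}=(P^\circ g_i)^TY^\circ(\mathrm{Id}-P^\circ)g_j.$$
The families $(P^\circ g_i)_i$ and $((\mathrm{Id}-P^\circ)g_j)_j$ are independent. Thus the columns of $N$ are exchangeable.

For each nonzero $H\in\{0,\pm1\}^{k\times k}$, the quadratic polynomial $\langle H,N\rangle$ has second moment $\|H\|_F^2\|Y^\circ(\mathrm{Id}-P^\circ)\|_F^2\ge1/2$. By the Carbery–Wright inequality (Appendix A), all these polynomials exceed $\tau$ in absolute value, except with probability $O(3^{k^2}\sqrt\tau)$.

Their signs determine membership in $\mathcal C_k$. Outside the exceptional event, $\phi(N)>0$ therefore implies $N\in\mathcal C_k$, and there are no ties. Without ties, at most two column orders put $N$ in $\mathcal C_k$: the greedy one and the optimal one. Exchangeability gives
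$$\mathbb E\phi(N)\le2/k!+O(3^{k^2}\sqrt\tau)\le3/k!$$
for sufficiently small $\tau=\tau(k)$.

**Uniformity over $\mathcal V$.** We have $\|RY^\circ R^T-R'Y^\circ R'^T\|_*\le2\|R-R'\|_F$. By (3.3), $\Phi(Y)$ is a Lipschitz function of $R$, with a constant depending only on $k$. It therefore exceeds its mean by $1/k!$ with probability at most $e^{-c_kn}$.

The unit sphere of $R^T\mathcal VR$ has a $1/n$-net of size at most $(3n)^{n/L^2}=e^{o(n)}$. A union bound, (3.3) and $|||\cdot|||\le2\sqrt n\|\cdot\|_F$ give $\Phi(X)\le4/k!+o(1)$ for all the normalized matrices in the statement. Hence $q\le(5/k!)^{1/k}$ w.h.p. Since $k$ is arbitrary, the result follows. ∎

*Proof of Theorem 1.* We may assume $\varepsilon\le1/10$. Here $r=1/n$. Set
$$\rho=\varepsilon/20,\qquad\eta_0=\max\{n^{-2},(\bar\delta/\theta)^{4/3}\},\qquad\eta_j=n^{2j\rho}\eta_0\quad(j=1,2,3).$$
The hypotheses give $1/(n\sigma^2)\le n^{-2\varepsilon}$ and
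$$\left(\frac{n(\bar\delta/\theta)^{4/3}}{\sigma^2}\right)^{3/2}=\frac{(1+\sigma/\mu)^2}{\sigma\sqrt n\,\mu^2}\le2n^{-\varepsilon}+2n^{-1/10}.$$
Thus $n\eta_0/\sigma^2\le n^{-\varepsilon/2}$ for large $n$, and
$$n\eta_3/\sigma^2\le n^{-\varepsilon/5}.\tag{3.5}$$
All estimates below hold w.h.p. The pairs with exactly one index equal to $1$ contribute $\prec n^2/\theta^4$ to $\sum'c_{ab}^2/\delta_{ab}^2$. Lemmas 2 and 4 therefore give
$${\sum}'\frac{c_{ab}^2}{\delta_{ab}^2}\prec\frac{n^4}{\theta^4},\qquad{\sum}'\frac{c_{ab}^2}{\delta_{ab}^2+\eta_2^2}\le M^2:=\frac{L^Cn^2}{\theta^4\eta_2}\tag{3.6}$$
for an absolute constant $C>0$.

**The Perron component.** Write $\bar X=tu_1v_1^T+X'$ with $u_1^TX'v_1=0$, and let $t_0=c_{11}/\delta_{11}^2$. By (3.1), $t_0u_1v_1^T$ is feasible. Comparing its value of $F$ with that of $\bar X$ and completing squares, we get
$$\delta_{11}^2(t-t_0)^2\le{\sum}'c_{ab}^2/\delta_{ab}^2.$$
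Since $c_{11}\sim n$, this yields $|t/t_0-1|\prec\bar\delta/\mu^2\le2n^{-1/5}$. Consequently,
$$n/\bar\delta^2\prec t\prec n^2/\sigma^2.\tag{3.7}$$

**A feasible competitor.** Lemma 5 supplies $m=\lceil n^{2-\rho}\eta_1\rceil$ pairs of heavy indices with $|\delta_{ab}|\le\eta_1$. Take the lexicographically first $m$ such pairs, and sum over them to define the covariant matrix
$$Y_1=(\theta L\eta_1)^{-2}\sum u_av_b^T.$$
It satisfies
$$F(Y_1)\ge\frac{m}{2\theta^4L^4\eta_1^2}\ge2M^2,\qquad\|Y_1\|_F\le n\theta^{-2}\eta_1^{-3/2}.$$
By Lemmas 3 and 4, the sum of $o_{ab}^2$ over these pairs is $\prec n\eta_1/\sigma^2\le1$. Hence $|\operatorname{Tr}Y_1|\prec\|Y_1\|_F$, and Lemma 6(i) gives
$$\max_{i,j}|(Y_1)_{ij}|\prec\theta^{-2}\eta_1^{-3/2}\le n^{-3\rho}\bar\delta^{-2}.$$
By (3.1) and (3.7), $tu_1v_1^T+Y_1$ is nonnegative. Since $F$ is additive over spectral coordinates, optimality implies $F(X')\ge2M^2$.

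**Localization on resonances.** Put $d=E(X')^{1/2}$ and $f=\|X'\|_F$. By Cauchy–Schwarz and (3.6),
$$2M^2\le F(X')\le M(d+\eta_2f)-d^2/2.$$
Using $Md\le M^2+d^2/4$, we obtain $M^2+d^2/4\le M\eta_2f$. The left side is at least both $Md$ and $M^2$. Therefore
$$d\le\eta_2f,\qquad f\ge M/\eta_2\ge n^{-6\rho}\min\{n^4/\theta^2,\ n/\bar\delta^2\}.\tag{3.8}$$

Let $\mathcal M=\{(a,b):a,b\ge2,\ |\delta_{ab}|\le\eta_3\}$, and let $\mathcal V$ be the span of the corresponding matrices $u_av_b^T$. Write $X'=Y+Y'$ with $Y\in\mathcal V$ and $Y'\perp\mathcal V$. Then
$$\eta_3^2\|Y'\|_F^2\le E(Y')\le\eta_2^2f^2.$$
Lemma 6(ii) gives $|||Y'|||=O(n^{-2\rho}f)$, so $\|Y\|_F\sim f$.

The matrix $t(u_1v_1^T-\xi\xi^T)$ has nuclear norm $O(t/\theta)$. By (3.7) and (3.8),
$$\frac{t}{\theta f}\prec n^{6\rho}\max\left\{\frac\theta{n^2\sigma^2},\frac{(1+\sigma/\mu)^2}\theta\right\}\le4n^{6\rho-1/5}.$$
We conclude that $\bar X=(t/n)J+Y+\Delta$, where $|||\Delta|||\le n^{-\rho}\|Y\|_F$.

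**Concluding the proof.** It remains to check the hypotheses of Proposition 1. The space $\mathcal V$ is covariant. Lemmas 3 and 4, together with (3.5), give
$$\dim\mathcal V\prec n^2\eta_3\le n^{1-\varepsilon/5},\qquad\omega:=\sum_{(a,b)\in\mathcal M}\omega_a\prec n^{-\varepsilon/5}.$$
Let $P$ project onto the span of the $u_a$ that occur in $\mathcal M$. Then $\|Pv_b\|^2\le\omega$ for every $b$.

Each $a$ occurs in $O(L)$ pairs. Thus every $Y=\sum_{\mathcal M}y_{ab}u_av_b^T$ satisfies $PY=Y$ and
$$|\operatorname{Tr}Y|^2\le\omega\|Y\|_F^2,\qquad\|YP\|_F^2=\sum_a\Big\|\sum_by_{ab}Pv_b\Big\|^2=O(L\omega)\|Y\|_F^2.$$
Finally, $Yv_1=Y^Tu_1=0$ gives $\|Y\xi\|+\|Y^T\xi\|=O(\|Y\|_F/\theta)$. Proposition 1 applies. ∎

**Remark 1 (Mirror descent).** The proof gives failure on a neighborhood of $\widehat X$. It therefore covers any convergent solver of (1.1), including that of [2], after sufficiently many iterations. It does not cover early stopping.

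### 3.2 Exact recovery below $n^{-1/2}$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix $\varepsilon>0$, and suppose that $L^{C_0}\le\mu\le n^{1/10}$ and $0<\sigma\le n^{-1/2-\varepsilon}$. Then greedy rounding and linear assignment of $\widehat X$ return the identity w.h.p.*

We may assume $\varepsilon\le1/10$. Put $\kappa=n^{-\varepsilon/2}$, so that $r=\sigma/\sqrt n\le\kappa^2/n$. Call $a\ge2$ *isolated* if no other eigenvalue of $A$ is within $\kappa/n$ of $\lambda_a$. The next lemma holds for the whole range of $\mu$ in Section 2.2.

**Lemma 7.** *Let $\sigma\le n^{-1/2-\varepsilon}$. W.h.p. the number of non-isolated indices is $\prec\kappa n$, and every isolated $a$ has exactly one $b=b(a)$ with $|\delta_{ab}|\le\kappa/(2n)$. This index satisfies*
$$\|\beta_bv_b-\alpha_au_a\|\prec\kappa/\theta,\qquad|\delta_{ab}+\sigma u_a^TZu_a|\prec\kappa r.$$

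*Proof of Theorem 2.*

**The constraints are inactive.** The unconstrained maximizer of $F$ is the covariant matrix $X=\sum c_{ab}\delta_{ab}^{-2}u_av_b^T$. Put $\Lambda=n^2/(\theta r)^2$. By Lemma 2, the coefficient $t_0$ of $u_1v_1^T$ satisfies $\mu^2\Lambda\prec t_0\prec\mu^2\Lambda$.

The terms with exactly one index equal to $1$ have total nuclear norm $\prec n^{3/2}/\theta^3\le1\le\kappa\Lambda$. By Lemma 4, those with $a,b\ge2$ have total nuclear norm $\prec\Lambda$. For large $C_0$, Lemma 6(i) and (3.1) give
$$X_{ij}=(1+o(1))\,t_0/n\quad\text{for all }i,j.\tag{3.9}$$
In particular, $X=\bar X$.

**Comparison with a positive semidefinite matrix.** Define
$$X_0=t_0u_1u_1^T+\sum_{a\text{ isolated}}\frac{\alpha_a^2}{\delta_{a,b(a)}^2}u_au_a^T.$$
The terms with exactly one index equal to $1$ were bounded above. The other contributions to $\|X-X_0\|_*$ are as follows.

- The Perron term contributes $O(t_0\sigma/\theta)\prec\kappa\Lambda$.
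- The non-isolated $a\ge2$ contribute $\prec(\kappa n)^2/(\theta r)^2=\kappa^2\Lambda$, by Lemmas 4 and 7.
- The pairs with $a$ isolated and $b\ne b(a)$ contribute $\prec n\theta^{-2}(n/\kappa)^2\le\kappa^2\Lambda$, by Lemma 2.
- The pairs $(a,b(a))$ contribute $\prec\kappa\theta^{-2}\sum_{a,b}\delta_{ab}^{-2}\prec\kappa\Lambda$, by Lemmas 4 and 7.

Lemma 6(i) now yields
$$\max_{i,j}|(X-X_0)_{ij}|\prec\kappa\Lambda/n.\tag{3.10}$$

**Bounding the margin.** Apply Lemma 5 with $\rho=\varepsilon/20$ and $\eta=rn^{-1+2\rho}$. It gives at least $n^\rho$ heavy pairs with $|\delta_{ab}|\le\eta$ and distinct $b$. For non-isolated $a$, Lemma 4 gives $\delta_{ab}^{-2}\prec\kappa^2n^2/r^2$, which is polynomially smaller than $\eta^{-2}$. Hence the indices $a$ in these pairs are isolated, and therefore distinct.

It follows that $X_0\succeq L^{-2}n^{-4\rho}\Lambda P$ for a covariant projector $P$ of rank at least $n^\rho$. Its range contains a uniformly oriented subspace of $\xi^\perp$ of dimension at least $n^\rho-1$. A chi-square tail bound and a union bound give $\|P(e_i-e_j)\|^2\ge1/n$ for all $i\ne j$, w.h.p. Thus
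$$(X_0)_{ii}+(X_0)_{jj}-2(X_0)_{ij}\ge L^{-2}n^{-\varepsilon/5}\Lambda/n.$$
This dominates (3.10), and Lemma 1(ii) completes the proof. ∎

**Remark 2 (Comparison with the centered model).** By (3.9), $\widehat X=(1+o(1))J/n^2$ entrywise. Rounding is exact although the true pairs carry only about $1/n$ of the mass, unlike in [11]. The condition $\sigma>0$ is needed for uniqueness: at $\sigma=0$, both $\mathrm{Id}/n$ and a multiple of $u_1u_1^T$ solve (1.1).

### 3.3 A ridge penalty restores recovery

The next result adapts the signal and noise comparison of [6] to uncentered inputs.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $\eta=L^{-C_1}$, $0<\sigma\le\eta^2$ and $n^{-1/10}\le\mu\le n^{1/10}$. Then linear assignment, applied to the minimizer of $E(X)+\eta^2\|X\|_F^2$ over the simplex, returns the identity w.h.p.*

*Proof.* Without the sign constraints, the minimizer is a positive multiple of
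$$X=\sum_{a,b}\frac{c_{ab}}{\delta_{ab}^2+\eta^2}u_av_b^T=tu_1v_1^T+Y,\qquad t\sim n/\eta^2,$$
where $Y$ is the primed sum. The terms with exactly one index equal to $1$ form two rank-one matrices of norm $O(n/\theta^3)$. Lemma 2 gives $\|Y\|_F\prec n\theta^{-2}\eta^{-3/2}$, with an exponent of $L$ that does not depend on $C_1$.

Put $x=\mathbf 1-\alpha_1u_1$ and $y=\mathbf 1-\beta_1v_1$. By Lemma 2,
$$\frac n{2\theta^2L^2}\le\|x\|^2=O(n/\theta^2),\qquad\|x-y\|=O(\sigma\sqrt n/\theta).$$
Let $U$ have the Laplace law with $\mathbb E|U|=1/\eta$, so that $\mathbb Ee^{iU\delta}=\eta^2/(\delta^2+\eta^2)$. Since $\|e^{iUA}e^{-iUB}-\mathrm{Id}\|\le\sigma|U|\|Z\|$, we have
$$\eta^2\operatorname{Tr}Y=\mathbb E_U\big[x^Te^{iUA}e^{-iUB}y\big]+O(n/\theta^3)=\|x\|^2+O(\eta n/\theta^2).$$
For large $C_1$, the first term dominates and $\|Y\|_F/\operatorname{Tr}Y\prec\sqrt\eta$. Lemma 6(i) then gives $Y_{ij}=(\mathbb 1_{i=j}+o(1))\operatorname{Tr}Y/n$. Since $\operatorname{Tr}Y=o(t)$, the matrix $X$ is positive, and it also solves the constrained problem after scaling.

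Let $u',v'$ be the projections of $u_1,v_1$ onto $\xi^\perp$. Replacing $tu_1v_1^T$ by $tu'v'^T$ changes the value of every assignment by the same amount. The matrix $tu'(v'-u')^T$ has nuclear norm $O(t\sigma/\theta^2)$, so its entries are $\prec\sigma\operatorname{Tr}Y/n$. After the replacement, $X$ therefore equals
$$tu'u'^T+(\operatorname{Tr}Y/n)\,\mathrm{Id}$$
up to entrywise errors $o(\operatorname{Tr}Y/n)$. Lemma 1(ii) applies. ∎

## 4 Concluding remarks

For Gaussian weights with a fixed positive mean-to-deviation ratio, no recovery guarantee for the simplex relaxation with these roundings can extend beyond noise $n^{-1/2+o(1)}$. This exponent is attained once the ratio is polylogarithmic. Several questions remain.

- For bounded $\mu$ and $\sigma\ll n^{-1/2}$, the constraints may be active, and we have not determined whether rounding succeeds.
- Theorem 1 does not cover $\mu=0$. It would be useful to find the smallest mean that forces failure at polynomially small noise.
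- Our proofs use Gaussian densities and rotation invariance. An Erdős–Rényi version would need substitutes for both.
- Early stopping may keep mirror descent from concentrating on resonances. If so, the number of iterations would play the role of the missing penalty.

## References

[1] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin. Matrix regularizing effects of Gaussian perturbations. arXiv:1509.01799.

[2] E. Araya and H. Tyagi. Graph Matching via convex relaxation to the simplex. arXiv:2310.20609.

[3] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[4] S. Dallaporta. Eigenvalue variance bounds for Wigner and covariance random matrices. arXiv:1203.1597.

[5] L. Erdős, B. Schlein and H.-T. Yau. Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.* 287, 2009.

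[6] Z. Fan, C. Mao, Y. Wu and J. Xu. Spectral graph matching and regularized quadratic relaxations I: The Gaussian model. arXiv:1907.08880.

[7] L. Ganassali, M. Lelarge and L. Massoulié. Spectral alignment of correlated Gaussian matrices. *Adv. Appl. Probab.* 54, 2022.

[8] O. Kolupaiev. Spectral independence of almost fully correlated random matrices. arXiv:2503.21472.

[9] V. Lyzinski, D. Fishkind, M. Fiori, J. Vogelstein, C. Priebe and G. Sapiro. Graph matching: Relax at your own risk. arXiv:1405.3133.

[10] V. Lyzinski and D. Sussman. Matchability of heterogeneous networks pairs. arXiv:1705.02294.

[11] L. Massoulié, S. M. Varma, L. Vassaux and I. Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581.

[12] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[13] S. M. Varma, I. Waldspurger and L. Massoulié. Graph alignment via Birkhoff relaxation. arXiv:2503.05323.

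## A Useful facts about Gaussian matrices

We use four published results, in which $c,C>0$ are absolute constants.

- **(F1)** [1, Theorem 2]. Let $H_0$ be deterministic and symmetric, and let $\mathcal N(I)$ count the eigenvalues of $H_0+W$ in an interval $I$. Then $\mathbb P(\mathcal N(I)\ge k)\le(Cn|I|)^k/k!$ and $\mathbb E[\mathcal N(I)(\mathcal N(I)-1)]\le(Cn|I|)^2$.
- **(F2)** [4, Corollary 4]. The expected squared 2-Wasserstein distance between the empirical spectral measure of $W$ and the semicircle law is at most $CL/n^2$.
- **(F3)** [12, Theorem 5.17]. A function of a uniform element of $SO(n-1)$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $x>0$ with probability at most $e^{-cnx^2}$.
- **(F4)** [3]. A polynomial $Q$ of degree at most two in standard Gaussians, with $\mathbb EQ^2=1$, satisfies $\mathbb P(|Q|\le\tau)\le C\sqrt\tau$.

Put $s=\sqrt{1+\sigma^2}$, so that $B$ has the law of $\theta\xi\xi^T+sW$.

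**Close pairs.** Cover $[-5,5]$ by overlapping intervals of length $2y$ and apply (F1). For $A$, $B$ and their compressions to $\xi^\perp$, this gives
$$\mathbb E\,\#\{\text{pairs of eigenvalues in }[-5,5]\text{ at distance}\le y\}=O(n^2y).\tag{A.1}$$

**Regular sets.** Call a set of at most $n$ reals $\chi_k$ *regular* if each interval of length $1/n$ contains at most $2L$ of them. Summing over such intervals shows that, for all $x$ and $0<y\le1/n$,
$$\sum_{|\chi_k-x|\ge y}|\chi_k-x|^{-1}\prec\frac1y,\qquad\sum_{|\chi_k-x|\ge y}|\chi_k-x|^{-2}=O(L/y^2).\tag{A.2}$$
On the event of Lemma 2(i), interlacing shows that every compression of $A$ or $B$ to a hyperplane has regular spectrum.

**Classical locations.** Split the semicircle law into $n$ intervals of equal mass, with conditional means $\gamma_1>\dots>\gamma_n$. Their spacings have order $n^{-2/3}\min\{a,n-a\}^{-1/3}$, so $\sum(\gamma_a-\gamma_{a+1})^2=O(1/n)$. Jensen's inequality and (F2) give $\mathbb E\sum(\lambda_a(W)-\gamma_a)^2=O(L/n)$. By rank-one interlacing and Markov's inequality, w.h.p.
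$$\sum_{a\ge2}(\lambda_a-\gamma_a)^2+\sum_{b\ge2}(\nu_b-s\gamma_b)^2\le L^{1.1}/n.\tag{A.3}$$

**Schur complements.** Let $H$ be symmetric and $w$ a unit vector. Let $\chi_k$ be the eigenvalues of the compression of $H$ to $w^\perp$, and $z_k$ the coordinates of $Hw$ along its eigenvectors. Then
$$w^T(H-x)^{-1}w=\Big(w^THw-x-\sum_k\frac{z_k^2}{\chi_k-x}\Big)^{-1}.\tag{A.4}$$
An eigenpair $(\lambda,u)$ of $H$ with $\lambda\notin\{\chi_k\}$ therefore satisfies
$$w^THw-\lambda=\sum_k\frac{z_k^2}{\chi_k-\lambda},\qquad\langle u,w\rangle^{-2}=1+\sum_k\frac{z_k^2}{(\chi_k-\lambda)^2}.\tag{A.5}$$

## B Proofs of Lemmas 2, 3 and 7

*Proof of Lemma 2.* (i) W.h.p. $\|W\|,\|Z\|\le3$ and $\|W+\sigma Z\|\le5$. Weyl's inequality gives the locations. For the counts, apply (F1) with $k=\lceil L\rceil$ to $O(n)$ overlapping intervals of length $2/n$.

(ii) The top eigenvalue has a gap of order $\theta$. Perturbation theory for a simple eigenvalue gives the eigenvector bounds, as well as
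$$\nu_1=\lambda_1+\sigma u_1^TZu_1+O(\sigma^2/\theta).$$
Since $u_1^TZu_1\sim N(0,2/n)$, we get $|\delta_{11}|\prec\bar\delta$. For the lower bound, condition on everything except $\zeta=\xi^TZ\xi\sim N(0,2/n)$. W.h.p. $\partial\nu_1/\partial\zeta=\sigma\langle v_1,\xi\rangle^2\ge\sigma/2$ throughout $|\zeta|\le1$. Hence $|\delta_{11}|\ge\sigma/(L\sqrt n)$ w.h.p.

(iii) We treat $A$; the proof for $B$ is the same. Use (A.5) with $w=\xi$. The $z_k$ are independent $N(0,1/n)$ variables, so $\max z_k^2\prec1/n$. For $a\ge2$, the first sum in (A.5) equals $\theta+O(1)$.

By (A.2), the terms with $|\chi_k-\lambda_a|\ge1/(2nL)$ contribute $\prec1$ to the first sum and $\prec n$ to the second. One of the $O(L)$ remaining terms must then satisfy $\theta\prec z_k^2/|\chi_k-\lambda_a|$. It follows that $n\theta^2\prec z_k^2/(\chi_k-\lambda_a)^2\le n/\alpha_a^2$, which is the upper bound.

Call $k$ good if $z_k^2\ge1/(nL)$ and no other $\chi_{k'}$ is within $1/(nL)$ of $\chi_k$. By (A.1), all but $o(n)$ indices are good w.h.p. If the $\chi_k$ nearest to $\lambda_a$ is good, it gives the only remaining term. Then $z_k^2/|\chi_k-\lambda_a|\le2\theta$, so $n/\alpha_a^2\le5\theta^2nL$ and $a$ is heavy. By interlacing, each $\chi_k$ is nearest to at most two eigenvalues of $A$. ∎

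*Proof of Lemma 3.* Let $K=\lceil L^2\rceil$. For each $a\ge2$, fix $K+1$ consecutive indices in $\{2,\dots,n\}$ that include $a$. Let $\ell_a$ be the diameter of the corresponding eigenvalues, and set $\omega_a=n\ell_a^2/\sigma^2$. By (A.3),
$$\sum_{a\ge2}\ell_a^2=O(K^2)\sum_{a=2}^{n-1}(\lambda_a-\lambda_{a+1})^2\prec1/n.$$

Given $B$, the matrix $A$ is a deterministic matrix plus $\sigma/s$ times a GOE matrix. Fix $b$. Let $A'$ be the compression of $A$ to $v_b^\perp$, and $z$ the component of $Av_b$ in that space. Given $B$ and $A'$, the vector $z$ is Gaussian with covariance $\sigma^2\mathrm{Id}/(s^2n)$.

Let $\Pi$ project onto $K$ consecutive eigenvectors of $A'$. By Anderson's inequality and a chi-square bound, $\|\Pi z\|^2\ge\sigma^2/n$ except with probability $e^{-cK}$. This holds w.h.p. for all $b$ and all such blocks at once.

The eigenvalue equation gives $o_{ab}z=(\lambda_a-A')u'$, where $u'$ is the projection of $u_a$ onto $v_b^\perp$. Interlacing provides a block whose eigenvalues are all within $\ell_a$ of $\lambda_a$. Projecting onto this block gives $|o_{ab}|\sigma/\sqrt n\le\ell_a$. ∎

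*Proof of Lemma 7.* The count of non-isolated indices follows from (A.1).

For any $a$, use (A.4) with $H=B$ and $w=u_a$. The $z_k$ are $N(0,r^2)$, and $\zeta_a:=\sigma u_a^TZu_a$ is $N(0,2r^2)$. W.h.p. all of them are $\prec r$ in absolute value, for every $a$.

Let $G=u_a^T(B-\nu_b-ir)^{-1}u_a$. Regularity and (A.4) give $|G^{-1}-\delta_{ab}|\prec r$. If $|\delta_{ab}|\ge L^Cr$ with $C$ large, then $o_{ab}^2/r\le\operatorname{Im}G\prec r/\delta_{ab}^2$. Using $|o_{ab}|\le1$ in the remaining case, we obtain
$$|o_{ab}|\prec r/|\delta_{ab}|\quad\text{for all }a,b.\tag{B.1}$$

Let $a$ be isolated. By (B.1) and (A.2), the indices $b$ with $|\delta_{ab}|>\kappa/(2n)$ contribute $\prec\kappa^2$ to $\sum_bo_{ab}^2=1$. Some $b$ therefore has $|\delta_{ab}|\le\kappa/(2n)$. For any such $b$, every $a'\ne a$ has $|\delta_{a'b}|\ge\kappa/(2n)$, so $1-o_{ab}^2\prec\kappa^2$. This proves uniqueness.

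In the expansion $\beta_b=\sum_{a'}\alpha_{a'}o_{a'b}$, the term $a'=1$ is $\prec\sqrt n\,r/\theta\le\kappa/\theta$. The other terms with $a'\ne a$ total $\prec\kappa/\theta$, by (B.1) and (A.2). Combined with $\|v_b-o_{ab}u_a\|\prec\kappa$, this proves the first estimate.

The second identity in (A.5) gives $|z_k/(\chi_k-\nu_b)|\prec\kappa$ for all $k$. In the first identity, the $O(L)$ terms with $|\chi_k-\nu_b|\le1/n$ thus contribute $\prec\kappa r$. The others contribute $\prec nr^2\le\kappa r$. The left side is $\delta_{ab}+\zeta_a$, which proves the second estimate. ∎

## C Proofs of Lemmas 4 and 5

Given $A$, the matrix $B$ has density proportional to $\exp(-n\|B-A\|_F^2/(4\sigma^2))$. Whenever we condition on eigenvalues below, we label the eigenpairs of $B$ in uniformly random order. Condition on $A$, all eigenvectors of $B$, and all its eigenvalues except $\nu_b$. By Weyl's integration formula, $\nu_b$ then has density
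$$p_b(x)\propto\exp\Big(-\frac{n(x-v_b^TAv_b)^2}{4\sigma^2}\Big)\prod_{b'\ne b}|x-\nu_{b'}|,\qquad x\in\mathbb R.$$
Let $\mathcal G_b$ be the event that $\{\nu_{b'}:b'\ne b\}$ is regular.

**Claim 1.** *On $\mathcal G_b$, we have $p_b(x)\prec r^{-1}\int_{x-r}^{x+r}p_b$ for every $x$.*

*Proof.* We may assume $p_b(x)>0$. Then
$$\frac{p_b(x+y)p_b(x-y)}{p_b(x)^2}=e^{-ny^2/(2\sigma^2)}\prod_{b'\ne b}\left|1-\frac{y^2}{(x-\nu_{b'})^2}\right|.$$
For $0\le y\le r/L$, the exponential and the factors with $|x-\nu_{b'}|\ge1/n$ have product $1-o(1)$, by (A.2). The remaining product is $|Q(y)|$, where $Q$ is a polynomial of degree $O(L)$ with $Q(0)=1$.

By Markov's inequality for derivatives of polynomials, $|Q|\ge1/2$ on a subinterval of $[0,r/L]$ of length at least $cr/L^3$. On that subinterval, $p_b(x+y)+p_b(x-y)\ge p_b(x)$. Integrating proves the claim. ∎

*Proof of Lemma 4.* At most $O(L)$ labels satisfy both $\mathcal G_b$ and $|\nu_b-x|\le r$. Claim 1 therefore gives $\sum_b\mathbb E[\mathbb 1_{\mathcal G_b}p_b(x)\mid A]\prec1/r$. For every nonnegative function $g$ determined by $A$, it follows that
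$$\mathbb E\Big[\sum_b\mathbb 1_{\mathcal G_b}g(\nu_b)\ \Big|\ A\Big]\prec\frac1r\int g.$$
All the events $\mathcal G_b$ hold w.h.p. Markov's inequality now gives the first two estimates.

For the third, take $\eta=r/(|\mathcal A|L^C)$ with $C$ large. W.h.p. no pair with $a\in\mathcal A$ has $|\delta_{ab}|\le\eta$. Then $\delta_{ab}^{-2}\le2/(\delta_{ab}^2+\eta^2)$, and the first estimate applies. ∎

*Proof of Lemma 5.* We show that many eigenvalues of $B$ can be moved into resonance at a small cost in density, and then use a switching argument. Put $h=L^{0.6}r$ if $\sigma\ge n^{-1/2+\varepsilon}$, and $h=r$ otherwise. In both cases, $nh\le L^{0.6}$ and $nh^2/\sigma^2\le1$.

**Finding candidates.** W.h.p. there are at least $cn$ indices $b\ge2$, and an $O(1)$-to-one map $b\mapsto a(b)\ge2$, such that $|\delta_{a(b),b}|\le h$.

For large $\sigma$, take the $b$ with $|\gamma_b|\le1$, and let $\gamma_{a(b)}$ be the classical location nearest to $s\gamma_b$. These two locations differ by $O(1/n)$. By (A.3), only $O(nL^{-0.1})$ eigenvalues are farther than $h/3$ from their locations. For small $\sigma$, use Lemma 7 and the fact that the variables $\sigma u_a^TZu_a$ are independent $N(0,2r^2)$.

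W.h.p. all but $o(n)$ candidates have the following properties.

1. Both $a(b)$ and $b$ are heavy.
2. The distance from $\lambda_{a(b)}$ to the spectrum of $B$ is at least $rn^{-\rho/2}$.
3. We have $\sum_{b'\ne b}\min\{1,h^2/(\nu_b-\nu_{b'})^2\}\le L^{0.7}$.
4. The eigenvalues of $B$ within $10h$ of $\nu_b$ are at least $r/L^3$ apart.
5. We have $p_b(y)\prec p_b(\nu_b)$ whenever $|y-\nu_b|\le2h$.

Properties 1 and 2 follow from Lemmas 2 and 4. By (A.1), the sum in property 3, totaled over the eigenvalues in $[-5,5]$, has mean $O(n^2h)=O(nL^{0.6})$. For property 4, the expected number of pairs closer than $r/L^3$ is $O(n/L^3)$, and each excludes $O(L^{1.6})$ candidates.

For property 5, put $p^*(x)=r^{-1}\int_{x-3h}^{x+3h}p_b$. Claim 1 gives $p_b(y)\prec p^*(x)$ for $|y-x|\le2h$. The conditional probability that $p_b(\nu_b)\le p^*(\nu_b)/L$ is at most $L^{-1}\int p^*\le6L^{-0.4}$.

Let $\mathcal E$ be the event that at least $cn/2$ candidates have all five properties. We have shown that $\mathbb P(\mathcal E)\to1$.

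**The cost of moving one eigenvalue.** For such a candidate, we claim that
$$p_b(x)\ge n^{-2\rho/3}p_b(\nu_b)\quad\text{whenever }|x-\lambda_{a(b)}|\le\eta.\tag{C.1}$$
On $I=[\nu_b-2h,\nu_b+2h]$, write $p_b=Qe^\psi$, where
$$Q(y)=\prod_{b'\ne b:\ |\nu_{b'}-\nu_b|\le10h}\frac{|y-\nu_{b'}|}h.$$
By property 3, this product has $O(L^{0.7})$ factors, and $h^2|\psi''|=O(L^{0.7})$ on $I$. In particular, $Q\le n^{o(1)}$ on $I$.

Each interval $\nu_b\pm[h,2h]$ contains a point $y_\pm$ at distance at least $h/L$ from all roots of $Q$. At these points, $Q(y_\pm)\ge n^{-o(1)}$. Property 5 then gives $\psi(y_\pm)\le\psi(\nu_b)+o(L)$. Taylor's formula on the two sides yields $h|\psi'(\nu_b)|=o(L)$, so $\psi=\psi(\nu_b)+o(L)$ throughout $I$.

A point $x$ as in (C.1) belongs to $I$. By property 2, it is at distance at least $rn^{-\rho/2}/2$ from every root. By property 4, it is at distance at least $r/(2L^3)$ from all but one. Hence $Q(x)\ge n^{-\rho/2-o(1)}$, which proves (C.1).

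**Switching.** Let $\Omega$ be the union of the intervals $[\lambda_a-\eta,\lambda_a+\eta]$ over heavy $a$. Call a label $b$ resonant if $\beta_b\ge1/(\theta L)$ and $\nu_b\in\Omega$. Let $N$ count the resonant labels, let $N_b$ count those other than $b$, and put $K=n^{1-\rho}\eta/r$. Consider
$$\Theta=\sum_b\mathbb E\left[\mathbb 1_{\{\beta_b\ge1/(\theta L),\ N_b<K\}}\int_\Omega\int_{x-2h}^{x+2h}\min\{p_b(x),p_b(y)\}\,dy\,dx\right].$$
The indicator and $\Omega$ are determined by the variables on which $p_b$ is conditioned. Bounding the minimum by $p_b(x)$ gives
$$\Theta\le4h\sum_b\mathbb P(b\text{ is resonant},\ N_b<K)\le4h(K+1).$$
We can also write the minimum as $p_b(y)\min\{1,p_b(x)/p_b(y)\}$, and read the $y$-integral as an expectation over $\nu_b$. Then (C.1) gives
$$\Theta\ge cn^{1-2\rho/3}\eta\ \mathbb P(\mathcal E,\ N<K).$$
Thus $\mathbb P(\mathcal E,\ N<K)=O(L^{0.6}n^{-\rho/3})\to0$. The top eigenvalue of $B$ is w.h.p. outside $\Omega$, so the lemma follows. ∎

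## D Proof of Lemma 6

(i) Condition on $(A^\circ,B^\circ)$ and use (3.4) with $k=2$. By Gaussian tail bounds and the Hanson–Wright inequality, with probability $1-O(n^{-3})$ we have $\|T-\mathrm{Id}_2\|\prec n^{-1/2}$ and
$$\|\Gamma^TY^\circ\Gamma-(\operatorname{Tr}Y)\mathrm{Id}_2\|+\|\Gamma^TY^\circ\xi\|+\|\xi^TY^\circ\Gamma\|\prec\|Y\|_F.$$
Since $|\operatorname{Tr}Y|\le\sqrt n\|Y\|_F$, the estimate follows for one pair of vertices. A union bound gives it for all pairs.

(ii) For a diagonal matrix $D$ with entries $\pm1$, define
$$\Psi_D(R)=\left({\sum}'\frac{(u_a^TDv_b)^2}{\delta_{ab}^2+\eta^2}\right)^{1/2}.$$
By Cauchy–Schwarz, every $Y$ with $u_1^TYv_1=0$ satisfies
$$\sum_i|Y_{ii}|=\max_D\langle D,Y\rangle\le\big(E(Y)+\eta^2\|Y\|_F^2\big)^{1/2}\max_D\Psi_D.$$
It suffices to show that $\max_D\Psi_D=O(1/\eta)$ w.h.p.

Write $u_a=u_0\xi+u'$ and $v_b=v_0\xi+v'$, with $u',v'\perp\xi$. For $(a,b)\ne(1,1)$, Lemma 2 gives $(u_0v_0)^2\le1/n$. Under $R$, the two mixed terms of $u_a^TDv_b$ have second moment $O(1/n)$. Given $u'$, the component of $v'$ orthogonal to $u'$ is uniformly oriented in a space of dimension $n-2$. Hence
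$$\mathbb E_R(u'^TDv')^2\le\langle u',v'\rangle^2+\frac1{n-2},$$
and so $\mathbb E_R(u_a^TDv_b)^2=O(o_{ab}^2+1/n)$.

The pairs with $a=1$ contribute $O(\theta^{-2})$ to $\mathbb E_R\Psi_D^2$. For the others, apply Lemmas 3 and 4 with weights $\omega_a+1/n$. Uniformly in $D$, we obtain
$$\mathbb E_R\Psi_D^2\prec\frac n{\sigma^2\eta}\le n^{-c}\eta^{-2}.$$
The function $\Psi_D$ is $2/\eta$-Lipschitz in $R$. By (F3), $\mathbb P(\Psi_D>C/\eta)\le e^{-n}$ for a sufficiently large constant $C$. A union bound over the $2^n$ choices of $D$ completes the proof. ∎
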